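# Approximating a common solution of monotone inclusion, equilibrium and fixed point problems when an unknown set of steps is faulty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Su and Cheng proved strong convergence of a shrinking $f$-projection method for a maximal monotone operator, a generalized mixed equilibrium problem and a uniformly closed family of relatively quasi-nonexpansive mappings. We extend their theorem to the case in which an unknown, possibly infinite, set of steps returns arbitrary values. This set belongs to a known hereditary family $\mathcal B$. The remaining steps must have a common solution, must not form a set in a given family $\mathcal N$ of negligible sets, and must be uniformly closed modulo $\mathcal N$. The $f$-projection onto the solution set can then be approximated in norm if the closure of $\mathcal B$ lies in $\mathcal N$. Some solution can be approximated if an $F_\sigma$ family lies between $\mathcal B$ and $\mathcal N$. These results hold in every reflexive, smooth, locally uniformly convex space. Two examples show that in $\ell^2$ each condition is also necessary for its conclusion, even for randomized methods. The original theorem is recovered when there are no faults and the negligible sets are the finite ones.

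**Keywords:** Relatively quasi-nonexpansive mapping; Generalized $f$-projection; Uniformly closed; Faulty evaluations; Strong convergence

**Mathematics Subject Classification:** 47H05; 47H09; 47J25; 40A35

## 1. Introduction

Shrinking projection methods obtain strong convergence by cutting away, at every step, a region that contains no solution. The cuts are permanent, so one wrong evaluation can remove all solutions for good. This paper determines which patterns of wrong evaluations can be overcome.

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$ with duality mapping $J$, and let $\mathbb N=\{0,1,2,\dots\}$. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
A mapping $S:C\to C$ is *relatively quasi-nonexpansive* if its fixed point set $F(S)$ is nonempty and $\phi(w,Sx)\le\phi(w,x)$ for all $w\in F(S)$ and $x\in C$. A family $\{S_n\}$ is *uniformly closed* if $\xi_n\to\xi$ and $\|\xi_n-S_n\xi_n\|\to0$ imply $\xi\in\bigcap_nF(S_n)$.

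Let $T:E\to2^{E^*}$ be maximal monotone, $A:C\to E^*$ continuous and monotone, and $\varphi:C\to\mathbb R$ convex and lower semicontinuous. Let $\Theta:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

The bifunction
$$\Psi(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x)+\langle y-x,Ax\rangle$$
also satisfies (A1)–(A4). The generalized mixed equilibrium problem has solution set
$$GMEP=\{x\in C:\Psi(x,y)\ge0\ \text{for all }y\in C\}.$$
We write $J_r$ and $K_r$ for the resolvents of $T$ and $\Psi$, recalled in Lemma 2.1.

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [1]. Kimura and Takahashi [2] treated strictly convex reflexive spaces with the Kadec–Klee property and a Fréchet differentiable norm. Zhang, Su and Cheng [3] used the step
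$$
\begin{aligned}
z_n(x)&=J^{-1}\big(\alpha_nJx+(1-\alpha_n)JS_nx\big),\\
y_n(x)&=J^{-1}\big(\beta_nJx+(1-\beta_n)JJ_{r_n}z_n(x)\big),\\
u_n(x)&=K_{r_n}y_n(x),
\end{aligned}\tag{1.1}
$$
and the cut
$$H_n(x)=\{v\in E:\phi(v,u_n(x))\le\beta_n\phi(v,x)+(1-\beta_n)\phi(v,z_n(x))\le\phi(v,x)\}.\tag{1.2}$$
Their parameters $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$ satisfy
$$\limsup_n\alpha_n<1,\qquad\limsup_n\beta_n<1,\qquad\liminf_nr_n>0.\tag{1.3}$$
With $\Pi^f$ the generalized $f$-projection of Wu and Huang [4], their iteration is
$$C_0=C,\qquad C_{n+1}=C_n\cap H_n(x_n),\qquad x_{n+1}=\Pi^f_{C_{n+1}}x_0.\tag{1.4}$$
By [3, Theorem 3.1], it converges strongly to the $f$-projection of $x_0$ onto the common solution set. The hypotheses are that this set is nonempty, that $E$ is uniformly convex and uniformly smooth, and that $\{S_n\}$ is a uniformly closed family of relatively quasi-nonexpansive mappings.

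Related work treats possibly empty fixed point sets (Bauschke, Chen and Wang [5]), nonsummable errors in the projection (Kimura [6]), countably many operators and equilibrium problems (Uba [7]), and random outer approximations (Madariaga [8]). In all these results every cut contains the solution set, almost surely in the last case.

Here we drop that requirement. On an unknown set of indices, $S_n$ need not be quasi-nonexpansive or have a fixed point, and the resolvents may return anything. The errors have no size bound and no statistical model. Since the mappings vary with $n$, a step cannot in general be checked by repeating it later. Our results are as follows.

- Theorem 3.1 modifies (1.4) to tolerate such faults, and contains [3, Theorem 3.1] as a special case.
- Theorems 3.2 and 3.3 cover larger classes of faults, including sets of positive density.
- Theorem 3.4 shows that the conditions in Theorems 3.2(a) and 3.3 are necessary in $\ell^2$, whatever method is used.

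When infinitely many faults are allowed, uniform closedness has to be strengthened accordingly. Theorem 3.4 says exactly by how much.

Several ideas come from other fields. Keeping all candidates that contradict only an allowed set of answers is the basic device of searching with lies [9,10]. Convergence modulo negligible sets is modelled on ideal convergence [11]. The diagonal arguments of Section 4 are in the spirit of Gold [12], and $F_\sigma$ separation appears as a criterion in hypothesis testing [13] and for ideal limits [14]. Lemma 2.4 and Theorem 3.2 use finite-injury arguments of the kind familiar in computability theory.

## 2. Preliminaries and lemmas

Throughout, (1.3) holds and the space satisfies the following condition.

**(E)** $E$ is reflexive, smooth and strictly convex, it has the Kadec–Klee property, and its norm is either locally uniformly convex or Fréchet differentiable.

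The Kadec–Klee property means that $a_n\rightharpoonup a$ and $\|a_n\|\to\|a\|$ imply $a_n\to a$. Local uniform convexity means that $\|a_n\|\to\|a\|$ and $\|a_n+a\|\to2\|a\|$ imply $a_n\to a$. Every reflexive, smooth, locally uniformly convex space satisfies (E), and so do the spaces of [2] and [3]. Under (E), $J$ is bijective and norm-to-weak continuous. In particular, $\phi$ is jointly continuous.

Fix $x_0\in C$, $\rho>0$, and a convex lower semicontinuous $f:E\to\mathbb R\cup\{+\infty\}$ that is finite on $C$. Put
$$g(v)=\phi(v,x_0)+2\rho f(v).$$
The function $g$ is weakly lower semicontinuous, and it is strictly convex on $C$. Since $f$ has a continuous affine minorant, the sublevel sets of $g$ are weakly compact. Hence $g$ attains its minimum on every nonempty weakly closed $D\subset C$. If $D$ is also convex, the minimizer is unique and is denoted by $\Pi_D^fx_0$.

**Lemma 2.1** ([15–18]). *Let $r>0$.*

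(i) *The resolvent $J_r=(J+rT)^{-1}J$ is single-valued and defined on $E$, and $F(J_r)=T^{-1}0$.*

(ii) *For each $x\in E$ there is a unique $K_rx\in C$ such that*
$$\Psi(K_rx,v)+\tfrac1r\langle v-K_rx,JK_rx-Jx\rangle\ge0\qquad(v\in C).$$
*Moreover, $F(K_r)=GMEP$.*

(iii) *If $R$ is $J_r$ or $K_r$, then $\phi(w,Rx)+\phi(Rx,x)\le\phi(w,x)$ for all $w\in F(R)$ and $x\in E$.*

**Lemma 2.2.**

(i) *If $v_n\to q$ and $\phi(v_n,a_n)\to0$, then $a_n\to q$.*

(ii) *Let $\xi_n\to q$, $b_n\to q$ and $Jb_n=t_nJ\xi_n+(1-t_n)Ja_n$, where $t_n\in[0,1]$ and $\limsup t_n<1$. If $\phi(w,a_n)\le\phi(w,\xi_n)$ for some fixed $w$ and all $n$, then $a_n\to q$.*

**Proof.** (i) Since $(\|v_n\|-\|a_n\|)^2\le\phi(v_n,a_n)$, we have $\|a_n\|\to\|q\|$. It follows that $\langle q,Ja_n\rangle\to\|q\|^2$. We may assume $q\ne0$. Then
$$\|a_n+q\|\ge\frac{\langle a_n+q,Ja_n\rangle}{\|a_n\|}\to2\|q\|,$$
which settles the locally uniformly convex case.

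If the norm is Fréchet differentiable, Šmulian's lemma gives $Ja_n\to Jq$ in norm. Every weak cluster point $a$ of $\{a_n\}$ then satisfies $\langle a,Jq\rangle=\|q\|^2$ and $\|a\|\le\|q\|$. Strict convexity gives $a=q$, and the Kadec–Klee property gives $a_n\to q$.

(ii) For large $n$ we have $Ja_n-J\xi_n=(Jb_n-J\xi_n)/(1-t_n)$, which tends weakly to zero. Therefore
$$
\begin{aligned}
\phi(q,a_n)&=\phi(q,\xi_n)+\phi(w,a_n)-\phi(w,\xi_n)-2\langle q-w,Ja_n-J\xi_n\rangle\\
&\le\phi(q,\xi_n)-2\langle q-w,Ja_n-J\xi_n\rangle\to0 .
\end{aligned}
$$
Now apply (i). □

**Lemma 2.3.** *Let $\{X_n\}$ be a decreasing sequence of weakly closed subsets of $C$ with $X=\bigcap_nX_n\neq\emptyset$, and put $\gamma=\min_Xg$. Then $\min_{X_n}g\uparrow\gamma$. If $g$ has only one minimizer $q$ on $X$, then every sequence $v_n\in X_n$ with $\limsup g(v_n)\le\gamma$ converges strongly to $q$.*

**Proof.** A sequence $v_n\in X_n$ with $\limsup g(v_n)\le\gamma$ is bounded, and its weak cluster points lie in $X$. By weak lower semicontinuity they minimize $g$ on $X$, and $g(v_n)\to\gamma$. Taking $v_n$ to be a minimizer on $X_n$ proves the first assertion.

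If the minimizer $q$ is unique, then $v_n\rightharpoonup q$. Both $\|\cdot\|^2$ and $g-\|\cdot\|^2$ are weakly lower semicontinuous, so $g(v_n)\to g(q)$ forces $\|v_n\|\to\|q\|$. Hence $v_n\to q$. □

The next lemma selects a convergent sequence from nonconvex sets without looking ahead.

**Lemma 2.4.** *Let $Z$ be $E$, or $E\times E$ with the norm $(\|a\|^2+\|b\|^2)^{1/2}$. There is a rule assigning to nonempty weakly compact sets $W_0,\dots,W_n\subset Z$ a point*
$$\operatorname{Sel}(W_0,\dots,W_n)\in W_n$$
*with the following property. If $W_{n+1}\subset W_n$ for all large $n$, then the selected points converge strongly, and their limit belongs to $W_n$ for all large $n$.*

**Proof.** The space $Z$ is reflexive and has the Kadec–Klee property. All choices below are made by a fixed choice function.

For $\delta>0$ we first define a refinement of $\{W_n\}$. Let $c_0$ be a point of least norm in $W_0$. For $n\ge1$, put $c_n=c_{n-1}$ if $W_n$ contains a point at distance at most $\delta$ from $c_{n-1}$. Otherwise let $c_n$ be a point of least norm in $W_n$. Set
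$$W_n'=\{v\in W_n:\|v-c_n\|\le\delta\}.$$
This set is nonempty and weakly compact, and depends only on $W_0,\dots,W_n$.

Suppose that $\{W_n\}_{n\ge m}$ decreases. We claim that $\{c_n\}$ is eventually constant. If not, a subsequence of the newly chosen centres converges weakly to some $c\in\bigcap_{n\ge m}W_n$. The centres chosen after time $m$ have norm at most $\|c\|$, so this convergence is strong. Thus $\|c_n-c\|\le\delta$ for some $n\ge m$. The centre never changes after that, a contradiction. Consequently $\{W_n'\}$ is eventually decreasing and eventually lies in a fixed ball of radius $\delta$.

Put $W_n^{(0)}=W_n$, and let $\{W_n^{(i)}\}_n$ be the refinement of $\{W_n^{(i-1)}\}_n$ with $\delta=2^{-i}$. At time $n$, select a point of $W_n^{(n)}$. For each $i\ge1$, the selected points eventually lie in a fixed ball of radius $2^{-i}$, so they form a Cauchy sequence. Its limit lies in $W_n$ for every $n\ge m$, since these sets are closed and decreasing. □

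We identify subsets of $\mathbb N$ with points of the compact space $\{0,1\}^{\mathbb N}$. An $F_\sigma$ family is a countable union of closed families. A family $\mathcal K$ is *hereditary* if it contains all subsets of its members. In that case its closure is
$$\overline{\mathcal K}=\{I\subset\mathbb N:I\cap[0,n)\in\mathcal K\text{ for every }n\}.\tag{2.1}$$

**Definition 2.5.** A *fault model* is a pair $(\mathcal B,\mathcal N)$ of nonempty hereditary families of subsets of $\mathbb N$ such that:

- the union of a member of $\mathcal N$ and a finite set belongs to $\mathcal N$;
- $\mathbb N\setminus B\notin\mathcal N$ for every $B\in\mathcal B$.

The members of $\mathcal B$ are the possible sets of faulty steps. The members of $\mathcal N$ are called *negligible*.

**Definition 2.6.** An *admissible problem* for $(\mathcal B,\mathcal N)$ consists of $T$ and $\Psi$ as above, a set $B\in\mathcal B$, and mappings $z_n,u_n:C\to E$ $(n\in\mathbb N)$ with the following properties.

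**(H1)** For $n\notin B$, the mappings $z_n,u_n$ are given by (1.1) with a relatively quasi-nonexpansive $S_n:C\to C$, and
$$\Gamma:=GMEP\cap T^{-1}0\cap\bigcap_{n\notin B}F(S_n)\ne\emptyset .$$

**(H2)** If $\xi_n\to\xi$ in $C$ and
$$\{n\notin B:\|\xi_n-S_n\xi_n\|\ge\varepsilon\}\in\mathcal N\quad\text{for every }\varepsilon>0,$$
then $\xi\in\bigcap_{n\notin B}F(S_n)$.

For $n\in B$, the mappings $z_n,u_n$ are arbitrary.

An *evaluation* of step $n$ at $x$ returns $(z_n(x),u_n(x))$, and hence the set $H_n(x)$ of (1.2). The terms $\|v\|^2$ cancel in (1.2), so $H_n(x)$ is closed and convex, though possibly empty. The algorithms below know the fault model but not $B$.

If $\mathcal N$ consists of the finite sets, (H2) is exactly uniform closedness of $\{S_n\}_{n\notin B}$. It becomes stronger as $\mathcal N$ grows. For example, it holds if each $S_n$, $n\notin B$, is one of countably many mappings $R_i$ with closed graph, and $\{n\notin B:S_n=R_i\}\notin\mathcal N$ for each $i$. Indeed, the premise of (H2) then gives, for each $i$, a subsequence along which $\xi_n-R_i\xi_n\to0$. In particular, a single mapping with closed graph satisfies (H2) in every fault model.

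**Lemma 2.7.** *For every admissible problem the following hold.*

(i) *$\Gamma$ is closed and convex, and $\Gamma\subset H_n(x)$ for all $n\notin B$ and $x\in C$.*

(ii) *If $\xi_n\to q$ in $C$ and*
$$I_\delta:=\{n\notin B:\operatorname{dist}(q,H_n(\xi_n))\ge\delta\}\in\mathcal N\quad\text{for every }\delta>0,$$
*then $q\in\Gamma$.*

**Proof.** (i) Let $R$ be $J_r$, $K_r$, or $S_n$ with $n\notin B$, and let $D$ be its domain. Then
$$F(R)=\bigcap_{x\in D}\{v\in D:\phi(v,Rx)\le\phi(v,x)\},$$
where the inclusion $\supset$ follows by taking $x=v$. Thus $F(R)$ is closed and convex, and so is $\Gamma$.

Let $w\in\Gamma$, $n\notin B$ and $x\in C$, and write $z,y,u$ for the points in (1.1). Convexity of the squared dual norm and Lemma 2.1 give
$$\phi(w,J_{r_n}z)\le\phi(w,z)\le\alpha_n\phi(w,x)+(1-\alpha_n)\phi(w,S_nx)\le\phi(w,x)\tag{2.2}$$
and
$$\phi(w,u)+\phi(u,y)\le\phi(w,y)\le\beta_n\phi(w,x)+(1-\beta_n)\phi(w,z)\le\phi(w,x).\tag{2.3}$$
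Hence $w\in H_n(x)$.

(ii) We first prove the following claim.

*If $\operatorname{dist}(q,H_n(\xi_n))\to0$ along an infinite set $M\subset\mathbb N\setminus B$, then $S_n\xi_n\to q$ along $M$, and $q\in T^{-1}0\cap GMEP$.*

In proving it, we take all limits along $M$ and write $z_n,y_n,u_n$ for the values at $\xi_n$. Choose $v_n\in H_n(\xi_n)$ with $v_n\to q$. Since $\beta_n<1$ for large $n$, (1.2) gives
$$\max\{\phi(v_n,u_n),\phi(v_n,z_n)\}\le\phi(v_n,\xi_n)\to0 .$$
By Lemma 2.2(i), $u_n\to q$ and $z_n\to q$. Fix $w\in\Gamma$. By (2.3),
$$\phi(u_n,y_n)\le\phi(w,\xi_n)-\phi(w,u_n)\to0,$$
so $y_n\to q$. Apply Lemma 2.2(ii) to the first two lines of (1.1), using $\phi(w,S_n\xi_n)\le\phi(w,\xi_n)$ and (2.2). This gives
$$S_n\xi_n\to q,\qquad s_n:=J_{r_n}z_n\to q .$$

The elements $s_n^*=(Jz_n-Js_n)/r_n\in Ts_n$ tend weakly to zero. For $v^*\in Tv$, passing to the limit in $\langle v-s_n,v^*-s_n^*\rangle\ge0$ gives $\langle v-q,v^*\rangle\ge0$. By maximality, $0\in Tq$.

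For $v\in C$, (A2) and the definition of $u_n$ give
$$\Psi(v,u_n)\le r_n^{-1}\langle v-u_n,Ju_n-Jy_n\rangle\to0 .$$
Hence $\Psi(v,q)\le0$ for all $v\in C$, by (A4). For $v^t=tv+(1-t)q$ with $0<t<1$, it follows that
$$0=\Psi(v^t,v^t)\le t\Psi(v^t,v)+(1-t)\Psi(v^t,q)\le t\Psi(v^t,v).$$
Now (A3) gives $\Psi(q,v)\ge0$, and the claim is proved.

Since $\mathbb N\setminus B\notin\mathcal N$, each set $(\mathbb N\setminus B)\setminus I_\delta$ is infinite. A diagonal choice produces a set $M$ as in the claim. Thus $q\in T^{-1}0\cap GMEP$.

Finally, let $\varepsilon>0$. For some $\delta>0$, all but finitely many elements of
$$\{n\notin B:\|\xi_n-S_n\xi_n\|\ge\varepsilon\}$$
lie in $I_\delta$, since otherwise a diagonal choice inside this set would contradict the claim. The set is therefore negligible, and (H2) gives $q\in\Gamma$. □

Given closed convex sets $H_0,H_1,\dots$ and a nonempty hereditary family $\mathcal K$, define
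$$V(v)=\{n:v\notin H_n\},\qquad X_n(\mathcal K)=\{v\in C:V(v)\cap[0,n)\in\mathcal K\}.\tag{2.4}$$
Thus $X_n(\mathcal K)$ consists of the points whose violations so far could be explained by faults. It depends only on $H_0,\dots,H_{n-1}$.

**Lemma 2.8.** *The sets $X_n(\mathcal K)$ are weakly closed and decrease with $n$. A point $v\in C$ belongs to all of them if and only if $V(v)\in\overline{\mathcal K}$. If $B\in\mathcal K$ and $\Gamma\subset H_j$ for all $j<n$ outside $B$, then $\Gamma\subset X_n(\mathcal K)$.*

**Proof.** By heredity,
$$X_n(\mathcal K)=\bigcup_{I\in\mathcal K,\ I\subset[0,n)}\Big(C\cap\bigcap_{j<n,\ j\notin I}H_j\Big).$$
This is a finite union of closed convex sets, so it is weakly closed. The other assertions follow from heredity and (2.1). □

## 3. Main results

In Theorems 3.1–3.3, $E$ satisfies (E), $(\mathcal B,\mathcal N)$ is a fault model, and an admissible problem is given. We write $p=\Pi^f_\Gamma x_0$.

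**Theorem 3.1.** *Suppose that every finite union of members of $\overline{\mathcal B}$ belongs to $\mathcal N$. Put $H_0=H_0(x_0)$ and, for $n\ge1$,*
$$
\begin{aligned}
X_n&=X_n(\mathcal B),\qquad\gamma_n=\min_{X_n}g,\\
Y_n&=\{v\in X_n:g(v)\le\lfloor\gamma_n\rfloor+1\},\\
x_n&=\Pi^f_{\overline{\operatorname{conv}}\,Y_n}x_0,\qquad H_n=H_n(x_n).
\end{aligned}\tag{3.1}
$$
*Then $\{x_n\}$ is well defined and converges strongly to $\Pi^f_\Gamma x_0$.*

**Proof.** First, Lemmas 2.7(i) and 2.8 show by induction that $\Gamma\subset X_n$. Hence $Y_n$ is nonempty and weakly compact, the iteration is well defined, and
$$g(x_n)\le\gamma_n\le g(p).\tag{3.2}$$

Second, we prove convergence. The sequence $\{\gamma_n\}$ is nondecreasing and bounded, so $\lfloor\gamma_n\rfloor$ is constant from some index $m$ on. The sets $Y_n$, $n\ge m$, therefore decrease to a nonempty set $Y$. By Lemma 2.3, $\{x_n\}$ converges strongly to the unique minimizer $q$ of $g$ on $\bigcap_{n\ge m}\overline{\operatorname{conv}}\,Y_n$.

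Next, $q\in\overline{\operatorname{conv}}\,Y$. Otherwise some $\ell\in E^*$ satisfies $\ell(q)>\sup_Y\ell$. Since $q\in\overline{\operatorname{conv}}\,Y_n$ and $Y_n$ is weakly compact, the sets
$$\{v\in Y_n:\ell(v)\ge\ell(q)\},\qquad n\ge m,$$
are nonempty. They are weakly compact and decreasing, so they have a common point. That point lies in $Y$, which is impossible.

Finally, we identify $q$. Given $\delta>0$, choose a convex combination $v$ of points $v_1,\dots,v_k\in Y$ with $\|v-q\|<\delta$. If $n\notin V(v_1)\cup\dots\cup V(v_k)$, then $v\in H_n$ by convexity. Therefore
$$\{n:\operatorname{dist}(q,H_n(x_n))\ge\delta\}\subset V(v_1)\cup\dots\cup V(v_k).$$
Each $V(v_i)$ belongs to $\overline{\mathcal B}$ by Lemma 2.8, so the union is negligible. Lemma 2.7(ii) gives $q\in\Gamma$. By (3.2) and lower semicontinuity, $g(q)\le g(p)$. Hence $q=p$. □

Take $\mathcal B=\{\emptyset\}$ and let $\mathcal N$ be the family of finite sets. Then $X_n$ is the convex set $C_n$, and (3.1) generates exactly the sequence (1.4). Thus Theorem 3.1 contains [3, Theorem 3.1], without requiring uniform convexity or uniform smoothness.

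The hypothesis on finite unions is unsuitable for a fixed positive proportion of faults. The next algorithm avoids it by testing pairs of candidates whose midpoint has too small a value of $g$. Since $\Gamma$ is convex, two such candidates cannot both be solutions.

With $X_n=X_n(\mathcal B)$ and $\gamma_n=\min_{X_n}g$, define for $j\ge0$
$$t_n^j=2^{-j}\lfloor2^j\gamma_n\rfloor,$$
$$P_n^j=\Big\{(a,b)\in X_n\times X_n:\ \max\{g(a),g(b)\}\le t_n^j+2^{1-j},\quad g\Big(\frac{a+b}2\Big)\le t_n^j-2^{-j}\Big\}.$$
Put $W_0=\{(x_0,x_0)\}$. For $n\ge1$, let $j_n$ be the least $j\le n$ with $P_n^j\ne\emptyset$, and put $W_n=P_n^{j_n}$. If there is no such $j$, put $j_n=n+1$ and $W_n=\{(v,v)\}$, where $v$ minimizes $g$ on $X_n$. Set
$$(a_n,b_n)=\operatorname{Sel}(W_0,\dots,W_n),\qquad x_n=\frac{a_n+b_n}{2}.\tag{3.3}$$

**Theorem 3.2.** *The sequence (3.3) is well defined and converges strongly to $\Pi^f_\Gamma x_0$ in each of the following cases:*

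(a) *$\overline{\mathcal B}\subset\mathcal N$, and $H_n=H_n(a_n)\cap H_n(b_n)$;*

(b) *the union of any two members of $\overline{\mathcal B}$ belongs to $\mathcal N$, and $H_n=H_n(x_n)$.*

*Case (a) uses two evaluations per step and case (b) uses one.*

**Proof.** As before, $\Gamma\subset X_n$ by induction. The sets $W_n$ are nonempty and weakly compact, so the iteration is well defined. Put $X=\bigcap_nX_n$. By Lemma 2.3,
$$\gamma_n\uparrow\gamma:=\min_Xg\le g(p).$$
In both cases $\overline{\mathcal B}\subset\mathcal N$.

First, we show that for every $j$ the set $P_n^j$ is empty for all large $n$. For fixed $j$, the number $t_n^j$ is eventually constant. Hence $\{P_n^j\}_n$ is eventually decreasing, and is either eventually empty or eventually nonempty.

Suppose that the second alternative occurs, and take the least such $j$. Then $W_n=P_n^j$ for all large $n$. By Lemma 2.4, $(a_n,b_n)$ converges strongly to a pair $(a,b)$ that belongs to $P_n^j$ for all large $n$. In particular $a,b\in X$, so $V(a),V(b)\in\overline{\mathcal B}$. Put $c=(a+b)/2$.

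- In case (a), $a\in H_n(a_n)$ for $n\notin V(a)$, and $b\in H_n(b_n)$ for $n\notin V(b)$. Lemma 2.7 gives $a,b\in\Gamma$, and hence $c\in\Gamma$.
- In case (b), $x_n\to c$, and $c\in H_n(x_n)$ outside the negligible set $V(a)\cup V(b)$. Lemma 2.7(ii) again gives $c\in\Gamma$.

Thus, for large $n$,
$$\gamma_n\le g(c)\le t_n^j-2^{-j}<\gamma_n,$$
a contradiction. The assertion follows, and with it $j_n\to\infty$.

Second, $g$ has only one minimizer on $X$. Suppose that $a\ne b$ are minimizers. By strict convexity, there is $j$ with
$$g\Big(\frac{a+b}2\Big)\le\gamma-3\cdot2^{-j}.$$
For large $n$ we have $\gamma_n\ge\gamma-2^{-j}$, and so $t_n^j\ge\gamma-2^{1-j}$. Then $(a,b)\in P_n^j$ for all large $n$, contrary to the first part. Denote the unique minimizer by $q$.

Finally, for $n\ge1$ we have $a_n,b_n\in X_n$ and
$$\max\{g(a_n),g(b_n)\}\le\gamma_n+2^{1-j_n}.$$
Lemma 2.3 shows that $a_n$, $b_n$ and therefore $x_n$ converge strongly to $q$. Since $V(q)\in\overline{\mathcal B}\subset\mathcal N$, Lemma 2.7(ii) gives $q\in\Gamma$. Here we take $\xi_n=a_n$ in case (a) and $\xi_n=x_n$ in case (b). As $g(q)=\gamma\le g(p)$, we conclude that $q=p$. □

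The condition $\overline{\mathcal B}\subset\mathcal N$ fails whenever every finite set is a possible set of faults. A common solution can often still be found.

Suppose that $\mathcal B\subset\bigcup_{k\ge1}\mathcal K_k\subset\mathcal N$, with each $\mathcal K_k$ nonempty and closed. We may assume that these families are increasing and hereditary. Indeed, first replace $\mathcal K_k$ by $\mathcal K_1\cup\dots\cup\mathcal K_k$, and then by the family of all subsets of its members. The latter is the image of $\mathcal K_k\times\{0,1\}^{\mathbb N}$ under intersection, so it is compact. It still lies in $\mathcal N$.

**Theorem 3.3.** *Suppose that $\mathcal B\subset\bigcup_k\mathcal K_k\subset\mathcal N$, where the families $\mathcal K_k$ are nonempty, closed, hereditary and increasing. Put $W_0=\{x_0\}$ and $H_0=H_0(x_0)$. For $n\ge1$, let $k_n$ be the least $k\ge1$ for which*
$$W_n^k=\{v\in X_n(\mathcal K_k):\|v\|\le k\}$$
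*is nonempty, and set*
$$W_n=W_n^{k_n},\qquad x_n=\operatorname{Sel}(W_0,\dots,W_n),\qquad H_n=H_n(x_n).\tag{3.4}$$
*Then $\{x_n\}$ is well defined and converges strongly to a point of $\Gamma$.*

**Proof.** Choose $k^*$ with $B\in\mathcal K_{k^*}$ and $\|p\|\le k^*$. By induction, $p\in W_n^{k^*}$ for all $n\ge1$. Thus $k_n$ exists and $k_n\le k^*$.

For fixed $k$, the sets $W_n^k$ are weakly compact and decrease with $n$. Hence $\{k_n\}$ is nondecreasing, and is eventually equal to some $k$. By Lemma 2.4, $\{x_n\}$ converges strongly to a point $q\in\bigcap_nX_n(\mathcal K_k)$. Lemma 2.8 gives $V(q)\in\mathcal K_k\subset\mathcal N$, and Lemma 2.7(ii) gives $q\in\Gamma$. □

For the converse we allow very general procedures. A *method* is any rule that produces $x_n$ from:

- the fixed data, including the fault model, $T$ and $\Psi$;
- complete knowledge of the mappings $z_j,u_j$ for $j<n$;
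- a random seed, on which $x_n$ depends measurably.

It is not told $B$ or the later steps. For a randomized method, convergence means norm convergence in probability. The three algorithms above are deterministic methods.

**Theorem 3.4.** *Let $(\mathcal B,\mathcal N)$ be a fault model and let $E=\ell^2$.*

(i) *There is a method converging to $\Pi^f_\Gamma x_0$ for every admissible problem if and only if $\overline{\mathcal B}\subset\mathcal N$.*

(ii) *There is a method converging to some, possibly random, point of $\Gamma$ for every admissible problem if and only if $\mathcal B\subset\mathcal F\subset\mathcal N$ for some $F_\sigma$ family $\mathcal F$.*

**Proof.** Sufficiency follows from Theorems 3.2(a) and 3.3. Necessity is proved in Conclusions 4.2 and 4.1 below. □

**Remark 3.5.** The set $X_n(\mathcal K)$ is a union of up to $2^n$ convex sets, or $O(n^k)$ of them when at most $k$ faults are allowed. The theorems concern convergence, and we make no claim that the subproblems are cheap. We do not know whether one evaluation per step always suffices under the hypothesis of Theorem 3.2(a).

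## 4. Examples

In the first two examples $C=E$ is a Hilbert space, $x_0=0$, $T=0$, $\Psi=0$, $f=0$, $\alpha_n=\beta_n=0$ and $r_n=1$. Every step, faulty or not, has the form $z_n=u_n=S_n$, where $S_n$ is a metric projection. Thus even very regular mappings do not help. Fix a fault model and a method.

**Example 1.** Let $E=\mathbb R$ or $\ell^2$, and let $e$ be a unit vector. For $I\in\overline{\mathcal B}$, define mappings $S_n$ and points $\tau_n\in\{e,-e\}$ recursively. Put $\tau_0=e$ and
$$S_nx=\begin{cases}\tau_n,&n\in I,\\x,&n\notin I,\end{cases}\qquad
\tau_{n+1}=\begin{cases}-\tau_n,&\text{if }\mathbb P(\|x_n-\tau_n\|<1/2)>2/3,\\\tau_n,&\text{otherwise.}\end{cases}$$
Here $x_n$ is the output of the method after $S_0,\dots,S_{n-1}$. The mappings $S_n$ are not random.

**Conclusion 4.1.** *If the method converges to a point of $\Gamma$ for every admissible problem, then an $F_\sigma$ family lies between $\mathcal B$ and $\mathcal N$.*

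**Proof.** The point $\tau_n$ depends only on $I\cap[0,n)$. Hence
$$\mathcal F_m=\{I\in\overline{\mathcal B}:\tau_n=\tau_m\text{ for all }n\ge m\}$$
is closed. Put $\mathcal F=\bigcup_m\mathcal F_m$.

Let $I\in\mathcal B$. With $B=I$ the problem is admissible, because all remaining mappings are the identity and $\Gamma=E$. Thus $\{x_n\}$ converges in probability. If $\tau_n$ changed infinitely often, there would be arbitrarily large $n,n'$ with
$$\mathbb P(\|x_n-e\|<1/2)>2/3,\qquad\mathbb P(\|x_{n'}+e\|<1/2)>2/3.$$
These imply $\mathbb P(\|x_n-x_{n'}\|>1)>1/3$, which contradicts convergence. Hence $\mathcal B\subset\mathcal F$.

Now suppose that $I\in\mathcal F_m\setminus\mathcal N$. Then $I$ is infinite. Take $B=I\cap[0,m)$, which belongs to $\mathcal B$ by (2.1). The remaining mappings are the identity and the constant $\tau_m$, so $\Gamma=\{\tau_m\}$.

If $\xi_n\to\xi\ne\tau_m$, then $\|\xi_n-S_n\xi_n\|\ge\|\xi-\tau_m\|/2$ for all large $n\in I$. These indices form a non-negligible set, so (H2) holds. The problem is admissible, and therefore $x_n\to\tau_m$ in probability. This forces a change of $\tau_n$ after time $m$, a contradiction. Hence $\mathcal F\subset\mathcal N$. □

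**Example 2.** Let $E=\ell^2$ with orthonormal basis $e_0,e_1,\dots$. For $j\ge1$, let
$$L_j=\{e_0+t(e_j-e_0):t\in\mathbb R\},\qquad p_j=P_{L_j}0=\frac{e_0+e_j}{2}.$$
Suppose that $I\in\overline{\mathcal B}\setminus\mathcal N$. Put $i_0=1$ and define recursively
$$S_nx=\begin{cases}P_{L_{i_n}}x,&n\in I,\\x,&n\notin I,\end{cases}\qquad
i_{n+1}=\begin{cases}i_n+1,&\text{if }\mathbb P(\|x_n-p_{i_n}\|<1/4)>2/3,\\i_n,&\text{otherwise.}\end{cases}$$

**Conclusion 4.2.** *If $\overline{\mathcal B}\not\subset\mathcal N$, then the method fails to converge to $P_\Gamma x_0$ on some admissible problem in $\ell^2$.*

**Proof.** The set $I$ is infinite, and remains non-negligible after finitely many elements are removed.

Suppose first that $i_n=j$ for all $n\ge m$. Take $B=I\cap[0,m)\in\mathcal B$. Then $\Gamma=L_j$. If $\xi_n\to\xi\notin L_j$, the residuals $\|\xi_n-S_n\xi_n\|$ are bounded away from zero for large $n\in I$. Thus (H2) holds and the problem is admissible. Since $i_n$ never increases after time $m$, the outputs do not converge in probability to $p_j=P_\Gamma0$.

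Suppose next that $i_n\to\infty$, and take $B=\emptyset$. We have
$$\liminf_{j\to\infty}\operatorname{dist}(\xi,L_j)>0\qquad(\xi\ne e_0).\tag{4.1}$$
Indeed, if $e_0+t_j(e_j-e_0)\to\xi$ along a subsequence, taking the inner product with $e_j$ gives $t_j\to0$, and so $\xi=e_0$.

By (4.1), $\Gamma=\{e_0\}$. Also, if $\xi_n\to\xi\ne e_0$, the residuals are bounded away from zero for large $n\in I$, so (H2) holds. The problem is again admissible. However, $\|p_j-e_0\|=1/\sqrt2$ for every $j$. At each of the infinitely many times when $i_n$ increases,
$$\mathbb P\big(\|x_n-e_0\|>1/\sqrt2-1/4\big)>2/3 .$$
Hence the outputs do not converge to $e_0=P_\Gamma0$. □

**Example 3.** For $I\subset\mathbb N$, put
$$s(I)=\sum_{n\in I}\frac1{n+1},\qquad\bar d(I)=\limsup_{n\to\infty}\frac{|I\cap[0,n)|}{n}.$$
Fix $k\in\mathbb N$, $c\ge0$ and $0\le\theta<1/2$.

**Conclusion 4.3.** *The table shows what can be approximated for all admissible problems of each fault model. Positive entries hold in every space satisfying (E). Negative entries hold in $\ell^2$.*

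| Possible fault sets $\mathcal B$ | Negligible sets $\mathcal N$ | $\Pi^f_\Gamma x_0$ | Some point of $\Gamma$ |
|---|---|---|---|
| at most $k$ elements | finite | yes | yes |
| finite | finite | no | yes |
| $s\le c$ | $s<\infty$ | yes | yes |
| $s<\infty$ | $s<\infty$ | no | yes |
| at most $\theta n+c$ elements below $n$, for all $n$ | $\bar d\le\theta$ | yes | yes |
| $\bar d<1/2$ | $\bar d<1/2$ | no | yes |
| $\bar d=0$ | $\bar d=0$ | no | no |

**Proof.** Each pair satisfies Definition 2.5. In rows 1, 3 and 5, the family $\mathcal B$ is closed and contained in $\mathcal N$, so Theorem 3.2(a) applies. In rows 1 and 3, Theorem 3.1 applies as well.

In the other rows $\mathcal B$ contains every finite set. Hence $\mathbb N\in\overline{\mathcal B}\setminus\mathcal N$, and Conclusion 4.2 applies.

The families in rows 2, 4 and 6 are $F_\sigma$. They are the unions, over integers $m\ge2$, of the closed families defined respectively by
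$$|I|\le m,\qquad s(I)\le m,\qquad |I\cap[0,n)|\le\Big(\frac12-\frac1m\Big)n+m\ \text{ for all }n.$$
So Theorem 3.3 applies to them.

By Conclusion 4.1, it remains to check that the sets of density zero do not form an $F_\sigma$ family. Suppose that they form $\bigcup_m\mathcal K_m$, with each $\mathcal K_m$ closed and hereditary. The set $2^m\mathbb N$ is not in $\mathcal K_m$, so by (2.1) it has a finite subset $I_m\notin\mathcal K_m$. For every $l$, all but finitely many elements of $\bigcup_mI_m$ are divisible by $2^l$. This union therefore has density zero. By heredity it belongs to no $\mathcal K_m$, a contradiction. □

The first two rows use exactly the uniform closedness assumption of [3]. Under that assumption, a known bound on the number of faults preserves the full conclusion. If the number is only known to be finite, a common solution can still be found, but in general the nearest one cannot. The last two rows are consistent with each other because (H2) is weaker in the last row.
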